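# Two Actions per State: A Sharp Threshold for Learning Linear Symmetry-Based Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear symmetry-based representations are learned by fitting an encoder and one matrix per action to observed transitions. The guarantees of Dang-Nhu, Annabi and Argentieri (2026) need every transition, yet their experiments succeed with two random actions per state. We determine what such a dataset forces. Consider a group of order $N$ with many direct factors, none of them dominant, and zero-loss models of latent dimension at most $N^{1/3-\varepsilon}$ with an arbitrary encoder. Given two actions per state, with high probability every such model coincides with an exactly equivariant one on at least a fraction $0.7968\ldots-o(1)$ of the states. This constant, the positive root of $\beta=1-e^{-2\beta}$, is optimal. It becomes $1$ when the matrices are invertible, and $0$ with one action per state. We also show that their action clustering remains correct up to dimension $N^{1/2-\varepsilon}$ once a mean is replaced by a median, and that it can fail with the mean.

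## 1 Introduction

In symmetry-based representation learning, the actions of an agent generate a group, and this group should act linearly on the latent space (Higgins et al., 2018). Dang-Nhu et al. (2026) learn such a representation without knowing the group. Their A-VAE fits an encoder together with unconstrained action matrices. The direct factors of the group are then read off from the relations that these matrices satisfy.

Their proof assumes that every action has been tried in every state, in which case zero loss is the same thing as equivariance. Their Section 5.2 reports something stronger. When each state receives only $n_a$ random actions, the decomposition is still recovered for $n_a\ge2$.

This is surprising, because the encoder has a free vector for every state and almost all transitions may be missing. We therefore ask how much of an equivariant representation is forced by $n_a$ random actions per state.

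This paper makes three contributions:

- We find the exact limiting fraction of states on which a zero-loss model must agree with an equivariant one (Theorem 4). It is the survival probability of a Poisson($n_a$) branching process. For invertible matrices it jumps from $0$ to $1$ at $n_a=2$.
- We prove a finite-sample bound, valid for every finite group, that places no restriction on the encoder (Theorem 2).
- We show that a median version of the action clustering is correct with two actions per state (Theorem 5), and that the original version can fail.

## 2 Preliminaries

Let $G$ be a finite group of order $N$, generated by a set $\mathcal G\subset G\setminus\{e\}$ of $s$ actions. The set $\mathcal G$ need not be closed under inverses. As in the Flatland and 3DShapes environments, the state space is $\mathcal W=G$, with $G$ acting by left multiplication.

We view a transition $(w,g)$ as an *edge* with tail $w$ and head $gw$. The dataset $\mathcal D$ is obtained by choosing, independently for each state, a uniform set of $n_a$ distinct actions. Edges in $\mathcal D$, and walks made of them, are called *sampled*. A state $x$ is an *ancestor* of $y$ within distance $\Lambda$ if a sampled walk of length at most $\Lambda$ leads from $x$ to $y$. Length zero is allowed.

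**Definition 1.** A *model* of dimension $d$ is a map $f:\mathcal W\to\mathbb R^d$ together with matrices $A_g\in\mathbb R^{d\times d}$, $g\in\mathcal G$. An edge $(w,g)$ is an *error* if $A_gf(w)\ne f(gw)$. The model is *fitted* if no sampled edge is an error, and *exact* if no edge is an error. Its *agreement* is

$$\operatorname{agr}(f,A)=\max_{f^*:\ (f^*,A)\text{ exact}}\ \frac1N\,\big|\{w: f(w)=f^*(w)\}\big|.$$

Fitted models are those with zero action loss. Note that $f^*$ must be equivariant for the same matrices. These matrices then represent $G$ on the span of $f^*(\mathcal W)$.

For a word $u=g_j\cdots g_1$ we write $A_u=A_{g_j}\cdots A_{g_1}$. For each $h\in G$ we fix a shortest word $u_h$ representing it, and we put $D=\max_h|u_h|$. Finally, $\beta=\beta(n_a)$ is the largest root in $[0,1]$ of $\beta=1-\exp(-n_a\beta)$.

## 3 Related Work

Caselles-Dupré et al. (2019) showed that symmetry-based disentanglement needs transitions. Quessard et al. (2020) use orthogonal action matrices and Keurti et al. (2023) use matrix exponentials, so both work with invertible matrices. The A-VAE does not. Theorems 2 and 3 of Dang-Nhu et al. (2026) use all $sN$ transitions, whereas we use $2N$.

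Bounds from partial data are known when the vectors are observed or the features are fixed (Li, 2026; Tahmasebi and Weber, 2026). Here the vectors are chosen after the data have been seen. Huh (2026) poses the related problem of completing a Cayley table from $O(N\log N)$ entries, using $N\times N$ matrices and a regularizer.

Our dataset is a random $n_a$-out subgraph of a Cayley graph. The closest theorem we know is due to Anastos (2017): the 1-out hypercube has no giant component, while the 2-out hypercube has one that covers almost all vertices. The latter statement is the case $d=1$, $A_g=1$, $G=(\mathbb Z/2\mathbb Z)^K$ of our bound for invertible matrices. The constant $\beta$ is familiar as the relative size of the giant strong component of a random automaton (Grusho, 1973).

Several ideas in the proofs are borrowed. Growing clusters in sub-products and then sprinkling goes back to Ajtai et al. (1982); see also Lichev (2021) and Diskin et al. (2022). Counting the patterns of polynomials is a standard route to generalization bounds (Goldberg and Jerrum, 1995). Step 3 is a self-correction argument in the spirit of Blum et al. (1993).

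## 4 Methods

The argument has three steps:

1. We find a *core* of states, on which the values of a fitted encoder are determined by the matrices and a few of those values.
2. We extend the encoder from the core to all states, with few errors.
3. We correct this extension to an exact model.

Only the first step uses the product structure.

### 4.1 (Step 1) Find a core

We consider a sequence of environments with $N\to\infty$ and $n_a$ fixed. "With high probability" means with probability tending to $1$.

**Assumption 1.** $G=G_1\times\cdots\times G_K$ with nontrivial factors, and $\mathcal G=\mathcal G_1\cup\cdots\cup\mathcal G_K$ with $\mathcal G_k\subset G_k$.

This is the disentangled action set of Dang-Nhu et al. The next assumption says that no factor dominates.

**Assumption 2.** $\max_k|G_k|=N^{o(1)}$, $\max_k|\mathcal G_k|=o(s)$, and $\ln^2N\le s^c$ for a fixed integer $c\ge1$.

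It holds as $K\to\infty$ for arbitrary factors of bounded order with arbitrary generating sets. It also holds for $(\mathbb Z/n\mathbb Z)^K$ with unit shifts and $n\le2^K$. Since $K\le\log_2N$, the assumptions give

$$s\to\infty,\qquad \max(s,D)\le\Delta:=\sum_k|G_k|=N^{o(1)}.$$

**Definition 2.** A set $C\subset\mathcal W$ is an $(R,\Lambda,m)$-*core* if:

1. every state can be reached from $C$ along at most $R$ edges, sampled or not;
2. every state of $C$ has at least $m$ ancestors in $C$ within distance $\Lambda$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $n_a\ge2$. Fix $0<\gamma<1/2$. There is a set $C$, depending only on the environment and on $\mathcal D$, such that $|C|/N\to\beta$ in probability. With high probability, $C$ is an $(R,\Lambda,m)$-core, for deterministic parameters $R=c+1$, $\Lambda=N^{o(1)}$ and $m\ge N^{1/2-\gamma-o(1)}$.*

The proof is in Appendix B.

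### 4.2 (Step 2) Extend the encoder from the core

**Theorem 2.** *Let $G$ be any finite group, let $2\le n_a\le s$, and let $R,\Lambda\ge1$ be integers. Put $\Gamma=12\Lambda(2s)^{16(R+1)}\ln N$. The following holds with probability at least $1-1/N$.*

*For every fitted model $(f,A)$ of dimension $d$ and every $(R,\Lambda,m)$-core $C$ with $m\ge18\,\Gamma dD\ln N$, there is a map $\tilde f$, equal to $f$ on $C$, such that $(\tilde f,A)$ has at most*

$$\Gamma\Big(4sd^2+\frac{18N\ln N}{m}\Big)$$

*errors.*

The proof, in Appendix C, shows where the number two comes from. Any inconsistency is witnessed by two walks, each of which leaves a given state at most once. Two actions per state are therefore enough to expose it.

### 4.3 (Step 3) Remove the remaining errors

**Theorem 3.** *Let $(\tilde f,A)$ be a model of dimension $d$ with $t$ errors, on any finite group. If $d(2D+1)t\le N/2$, there is an exact model $(f^*,A)$ such that $f^*$ and $\tilde f$ differ on at most $2Dt$ states.*

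The proof is in Appendix D.

## 5 Results

### 5.1 Generalization

Let $\alpha_d$ be the smallest agreement of a fitted model with injective $f$ and dimension at most $d$. Let $\alpha_d^{GL}$ be the same minimum over models whose matrices are invertible.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold. Fix $0<\varepsilon<1/6$ and let $N^\varepsilon\le d\le N^{1/3-\varepsilon}$. Then, in probability,*

$$\alpha_d\to\beta(n_a),\qquad \alpha_d^{GL}\to\begin{cases}0&\text{if }n_a=1,\\ 1&\text{if }n_a\ge2.\end{cases}$$

*The lower bounds also hold for non-injective $f$ and for $d<N^\varepsilon$.*

| Guaranteed agreement | $n_a=1$ | $n_a=2$ | $n_a=3$ |
|---|---|---|---|
| Unconstrained matrices | 0 | 0.797 | 0.940 |
| Invertible matrices | 0 | 1 | 1 |

The proof is in Appendix E. When $f$ is injective and the agreement exceeds $1/2$, the map $f^*$ is injective too. Indeed, it takes more than $N/2$ values, and its fibres are the cosets of a subgroup. Two actions per state thus force the learned matrices to contain a faithful representation of $G$.

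Some bound on $d$ is needed whenever $n_a<s$. For $d=N$, take the one-hot encoder and let $A_gf(w)=0$ on unsampled edges. This model is fitted. Its agreement is $0$, because an exact encoder that vanishes at one state vanishes everywhere.

### 5.2 Long-term prediction

If $f(w)=f^*(w)$, then $A_uf(w)=f^*(uw)$ for every word $u$. So each action sequence, whatever its length, satisfies $A_uf(w)=f(uw)$ for at least a fraction $2\operatorname{agr}(f,A)-1$ of the initial states. In the setting of Theorem 4, this fraction tends to $1$ for invertible matrices and $n_a=2$.

### 5.3 Action clustering

The pseudo-distance $d_G(g,g')$ of Dang-Nhu et al. is the minimum of $\mathbb E_w\|(A_u-A_{u'})f(w)\|$ over the candidate relations $u=u'$ of the forms

$$g=v^ig',\qquad g=g'v^i,\qquad g'=v^ig,\qquad g'=gv^i,$$

where $v\in\mathcal G$, $1\le i\le M$, and $M$ is fixed. Under their Assumption 3, two distinct actions lie in the same factor exactly when one of these relations holds (their Proposition 1).

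**Theorem 5.** *Suppose that Assumptions 1 and 2 hold and $n_a\ge2$. Fix $0<\varepsilon<1/6$. With high probability, for every fitted model with injective $f$ and dimension at most $N^{1/2-\varepsilon}$, and all words $u,u'$ of length at most $N^\varepsilon$,*

$$\operatorname*{median}_{w\in\mathcal W}\|(A_u-A_{u'})f(w)\|=0\iff u=u'\text{ in }G.$$

With the median in place of the mean and threshold zero, their algorithm therefore recovers the decomposition from two actions per state. The learner does not need to know the core.

The mean has no such guarantee. Two extra latent coordinates can make $d_G$ arbitrarily large between all but $n_a$ of the actions, without changing the action loss. Both claims are proved in Appendix F.

## 6 Conclusion

Two random actions per state force the group structure on every low-dimensional model that fits them, and one action does not. With unconstrained matrices, about a fifth of the states can still be encoded incorrectly. Requiring invertible matrices reduces this fraction to $o(1)$.

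The results have three limitations. They concern exactly fitted models, and give no rate for small nonzero loss. They are asymptotic in the number of factors, so they do not certify the small experiments that motivated them. Finally, the limiting fractions are sharp, but we do not know whether the exponent $1/3$ is. The dimension at which the guarantee breaks down lies between $N^{1/3-o(1)}$ and $N$.

## A Mathematical Background

**Zero patterns.** The zero pattern of a list of polynomials at a point records which of them vanish there. A list of $J$ polynomials of degree at most $\delta$ in at most $P$ variables has at most $\binom{J\delta+P}{P}\le(J\delta+1)^P$ zero patterns (Rónyai et al., 2001).

**Chernoff bound.** A binomial variable of mean $\mu$ is at most $\mu-x$ with probability at most $\exp(-x^2/(2\mu))$, for $x\ge0$.

**Branching processes.** Let $\zeta_j$ be the size of generation $j$ in a Poisson($n_a$) branching process, with $n_a\ge2$. Then $\beta_j:=\Pr[\zeta_j>0]$ decreases to $\beta$, and $\Pr[\zeta_j\ge a]\to\beta$ for each fixed $a\ge1$. The variable $\zeta_j/n_a^j$ has mean $1$ and second moment at most $2$.

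**Walks and errors.** Suppose that $(\tilde f,A)$ has $t$ errors. The $i$-th edge of a walk labelled by a given word $u$ determines where the walk starts. At most $|u|t$ of these walks therefore meet an error, so

$$A_u\tilde f(x)=\tilde f(ux)\quad\text{for all but }|u|t\text{ states }x.\tag{1}$$

Let $\nu(x)$ be the number of $h\in G$ with $A_{u_h}\tilde f(x)\ne\tilde f(hx)$. Summing (1) over the words $u_h$ gives

$$\sum_x\nu(x)\le NDt.\tag{2}$$

## B Proof of Theorem 1

Throughout this appendix, $N$ is sufficiently large.

Order the factors by increasing $\ln|G_k|/|\mathcal G_k|$. Let $H$ be the shortest initial product whose action set $\mathcal G_H$ has at least $(1/2+\gamma)s$ elements. Then $|\mathcal G_H|=(1/2+\gamma+o(1))s$ and $\ln|H|/|\mathcal G_H|\le(\ln N)/s$. Hence

$$m:=N/|H|\ge N^{1/2-\gamma-o(1)}.$$

We call the cosets of $H$ *slices*. A state is *active* if at least $s^{c+1}$ states reach it by sampled walks with labels in $\mathcal G_H$. Let $C$ be the set of states that have an active ancestor within distance $s^{c+1}$.

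### B.1 Growth inside slices

**Proposition 1.** *Uniformly over sets $X$ of at most $s^{2c+1}$ states, the number of edges with both ends in $X$ is $o(s)|X|$.*

*Proof.* Put $b=\max(\sqrt s,\max_k|\mathcal G_k|)=o(s)$ and $n_k(x)=|X\cap G_kx|$. For $x$ uniform in $X$, the entropy of its $k$-th coordinate given the others is $\mathbb E\ln n_k(x)$. By the chain rule, and since conditioning reduces entropy,

$$\sum_k\mathbb E\ln n_k(x)\le\ln|X|.$$

The number of $\mathcal G_k$-edges from $X$ to $x$ is at most $\min(b,n_k(x)-1)$. By concavity of the logarithm, this is at most $b\ln n_k(x)/\ln(b+1)$. The total number of edges is thus at most $|X|\,b\ln|X|/\ln(b+1)\le2(2c+1)b|X|$. ∎

**Proposition 2.** *Let $X_0$ and $F$ be disjoint sets of states with $1\le a=|X_0|\le s^c$ and $|F|\le\sqrt s$. Condition on the status, sampled or not, of some revealed edges. Suppose that, in the slices meeting $X_0$:*

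- *no state outside $X_0\cup F$ is the tail of an edge known to be sampled;*
- *no state outside $F$ is the head of a revealed $\mathcal G_H$-edge.*

*Then $X_0$ contains an active state with probability at least $1-c_\gamma\exp(-\gamma^2a/3)$, where $c_\gamma$ depends only on $\gamma$.*

*Proof.* Start with $X=X_0$. Repeatedly query a new $\mathcal G_H$-edge with head in $X$ and tail outside $X\cup F$. If it is sampled, add its tail to $X$. Stop when there is no such edge, or when $|X|=s^{2c+1}$. In the second case, some state of $X_0$ is active by the pigeonhole principle.

At each query, no edge leaving the tail is known to be sampled. If $i$ of them are known to be unsampled, the query succeeds with probability $n_a/(s-i)\ge2/s$. So the answers dominate independent Bernoulli($2/s$) trials.

Suppose that the process stops with $|X|=r<s^{2c+1}$. By Proposition 1, it has made at least

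$$(|\mathcal G_H|-o(s)-\sqrt s)\,r\ge(1+\gamma)sr/2$$

queries, with fewer than $r$ successes. By the Chernoff bound, this has probability at most $\exp(-\gamma^2r/3)$. Summing over $r\ge a$ finishes the proof. ∎

### B.2 The set $C$ is a core

Fix a state $x$ and put $R=c+1$. Products of $R$ actions from distinct factors give at least $(s-o(s))^R/R!\ge s^c$ distinct group elements. Hence there is a deterministic set of $s^c$ states that reach $x$ along $R$ edges. Since $s^c\ge\ln^2N$, Proposition 2 shows that this set contains an active state with probability $1-N^{-\omega(1)}$. A union bound over $x$ gives the first core property.

For the second, we show that the following holds with high probability:

> $(\ast)$ For every active $y$ and every $g\in\mathcal G\setminus\mathcal G_H$, the slice $g^{-1}Hy$ contains an active ancestor of $y$ within distance $s^{c+1}$.

Fix $y$ and $g$, and reveal all edges with tail in $Hy$. If $y$ is active, breadth-first search gives $s^{c+1}$ ancestors $x\in Hy$ at distance less than $s^{c+1}$. The edges $(g^{-1}x,g)$ have distinct tails in a different slice, so they are sampled independently, each with probability at least $2/s$.

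Query these edges until $s^c$ sampled ones have been found. This fails with probability at most $\exp(-s^c/4)$. Now apply Proposition 2 to the tails of the sampled ones, with $F=\varnothing$. A union bound over $y$ and $g$ proves $(\ast)$.

Every element of $G/H$ is a product of at most $D$ inverses of actions outside $\mathcal G_H$. Iterating $(\ast)$, each state of $C$ has an active ancestor in each of the $m$ slices, within distance $\Lambda=s^{c+1}(D+1)=N^{o(1)}$. Active states belong to $C$, so the second core property follows.

### B.3 The size of $C$

Let $Z_j(y)$ be the number of sampled walks of length $j$ ending at $y$, and let $Y_j=\{y:Z_j(y)>0\}$.

**Proposition 3.** *Fix $j$. Uniformly over distinct states $y,y'$, the backward explorations from $y$ and $y'$ to depth $j$ converge in law to two disjoint, independent Poisson($n_a$) trees. In particular, $Z_j(y)\to\zeta_j$ in law and $|Y_j|/N\to\beta_j$ in probability.*

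*Proof.* Explore breadth first, revealing all edges into each state of depth less than $j$. Fix $T$, and suppose that at most $T$ states have been found when we process $x$.

Each in-neighbour of $x$ that has not been found has at most $T$ revealed edges, all unsampled. These in-neighbours therefore join independently, with probabilities between $n_a/s$ and $n_a/(s-T)$. An edge to $x$ from some state already found is sampled with probability at most $Tn_a/(s-T)=o(1)$.

So each step is within total variation distance $o(1)$ of a step of the branching process. Letting $T\to\infty$ proves the first claim. The claim about $|Y_j|$ follows from Chebyshev's inequality. ∎

A state outside $Y_j$ has at most $s^j<m$ ancestors. Hence $C\subset Y_j$ with high probability. It follows that $|C|/N\le\beta+\delta$ with high probability, for every $\delta>0$.

Conversely, fix $a$ and $j$, and explore backwards from $y$ to depth $j$. With probability $\Pr[\zeta_j\ge a]-o(1)$, we find a tree with at most $\sqrt s$ states, at least $a$ of them at depth $j$. Let $X_0$ consist of $a$ states at depth $j$, and let $F$ be the rest of the tree. Proposition 2 gives

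$$\Pr[y\in C]\ge\Pr[\zeta_j\ge a]\,\big(1-c_\gamma\exp(-\gamma^2a/3)\big)-o(1).$$

Letting $j\to\infty$ and then $a\to\infty$ shows that $\mathbb E|C|\ge(\beta-o(1))N$. Together with the upper bound, this gives $|C|/N\to\beta$ in probability. ∎

## C Proof of Theorem 2

### C.1 Templates

A *template* consists of a dimension $d$, a base state $x_0$, a set $O\subset\mathcal W$ of *roots*, and a subset $O_1\subset O$. Its *weight* is

$$P=sd^2+d+d|O_1|+|O|.$$

A *parameter* $\theta$ of the template consists of matrices $A_g$, a vector $v$, and vectors $v_x$ for $x\in O_1$. For the other roots $x=hx_0$ we set $v_x=A_{u_h}v$.

A walk labelled $u$ that starts at a root $x$ has *value* $A_uv_x$. We call $\theta$ *consistent* on a set of edges $E$ if any two such walks in $E$ with the same endpoint have the same value.

**Proposition 4.** *For each $E$ there is a polynomial $q_E$ of degree at most $4N$ that vanishes exactly at the parameters consistent on $E$. If $\theta$ is inconsistent on $E$, it is inconsistent on a subset of $E$ with at most two edges leaving each state.*

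*Proof.* For each state $x$ reachable from $O$ in $E$, fix a simple path in $E$ from a root to $x$. Take the empty path when $x\in O$. Its value $z_x$ is a polynomial in $\theta$ of degree at most $(D+1)+(N-1)\le2N-1$. Define

$$q_E=\sum\|A_gz_x-z_{gx}\|^2,$$

where the sum is over the edges $(x,g)\in E$ with $x$ reachable.

If $q_E(\theta)=0$, induction on length shows that every walk in $E$ from a root to $x$ has value $z_x$. Otherwise some term is nonzero. The path to $x$ followed by $(x,g)$, and the path to $gx$, then have different values. Each of these two walks leaves any state at most once. ∎

### C.2 Counting conflicts

An edge $\xi$ is a *conflict* of $\theta$ if there are two walks from roots, with the same endpoint and different values, of the following forms:

- a sampled walk of length at most $\Lambda$, then at most $R$ arbitrary edges, then $\xi$;
- a sampled walk of length at most $\Lambda$, then at most $R$ arbitrary edges.

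We call the parts that follow the two sampled walks the *free parts*.

**Proposition 5.** *With probability at least $1-1/N$, for every template, each parameter consistent on $\mathcal D$ has at most $\Gamma P$ conflicts, where $P$ is the weight of the template.*

*Proof.* Put $\ell=2R+2$ and $\kappa=(2s)^{2\ell}$, so that $\Gamma=12\Lambda\kappa^4\ln N$. We may assume $\Lambda\kappa^2\le N$, since otherwise $\Gamma$ exceeds the number $sN$ of edges.

A *patch* is a set of at most $\ell$ states that is connected in the undirected Cayley graph. Traversing spanning trees shows that each state lies in at most $\kappa$ patches. A *test* of a patch is a set of edges with tails in the patch, at most two per tail. Each patch has at most $\kappa$ tests. Since $n_a\ge2$, each test is contained in $\mathcal D$ with probability at least $s^{-2\ell}\ge1/\kappa$.

Fix a template and put $t=\Gamma P$. Let $\mathcal E$ be the event that some parameter consistent on $\mathcal D$ has more than $t$ conflicts.

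Independently of $\mathcal D$, *select* each patch independently with probability $\pi=1/(\Lambda\kappa^2)$. Let $Q$ be the union of the selected patches, and let $E_0$ be the set of sampled edges with tail outside $Q$. A test $\sigma$ *refutes* $\theta$ if $\theta$ is inconsistent on $E_0\cup\sigma$.

Put $r_0=\pi t/(4\ell s)$. Let $\mathcal E'$ be the event that some parameter consistent on $\mathcal D$ is refuted by tests of at least $r_0$ pairwise disjoint selected patches.

*(1) We have $\Pr[\mathcal E']\ge(\pi/4)\Pr[\mathcal E]$.*

Fix $\mathcal D\in\mathcal E$, a corresponding $\theta$, and a pair of walks for each conflict $\xi$. The states on the two free parts form a patch $U_\xi$, which contains the tail of $\xi$. We can therefore keep $r\ge t/(\ell s)$ conflicts with distinct patches.

Let $T_\xi\supset U_\xi$ be the set of all states on the two walks, so that $|T_\xi|\le2\Lambda+\ell$. Call $\xi$ *isolated* if $U_\xi$ is selected and no other selected patch meets $T_\xi$. This has probability at least

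$$\pi\big(1-\pi\kappa(2\Lambda+\ell)\big)\ge\pi/2.$$

The number of isolated conflicts is at most $r$ and has mean at least $\pi r/2$. So with probability at least $\pi/4$ it is at least $\pi r/4\ge r_0$. The patches of isolated conflicts are pairwise disjoint.

If $\xi$ is isolated, each edge of its two walks either has its tail in $U_\xi$ or belongs to $E_0$. Apply Proposition 4 to the union of the two walks. In the resulting subset, the edges with tail in $U_\xi$ form a test that refutes $\theta$.

*(2) We have $\Pr[\mathcal E']\le N^{-8P}$.*

Condition on the selection and on $E_0$. The actions chosen at the states of $Q$ remain independent and uniform.

The polynomials $q_{E_0\cup\sigma}$, for the tests $\sigma$ of selected patches, are now fixed. There are at most $N\kappa^2\le N^2$ of them, so they have at most $(4N^3+1)^P\le N^{4P}$ zero patterns. The pattern of $\theta$ determines which tests refute it.

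For each pattern with refuting tests in at least $r_0$ disjoint selected patches, fix such patches and one refuting test in each. A parameter with this pattern is consistent on $\mathcal D$ only if none of these tests is contained in $\mathcal D$. By independence, and since $4\ell s\le\kappa$, this has probability at most

$$\exp(-r_0/\kappa)\le\exp\big(-t/(\Lambda\kappa^4)\big)=N^{-12P}.$$

A union bound over patterns proves the claim.

*(3) Union bound over templates.*

Since $4/\pi\le4N\le N^2$, we obtain $\Pr[\mathcal E]\le N^{2-8P}$. There are at most $P\cdot N\cdot(2N+1)^P\le N^{4P}$ templates of weight $P$. Finally, $\sum_{P\ge1}N^{2-4P}\le1/N$. ∎

### C.3 Choosing the roots

Assume the conclusion of Proposition 5, and let $(f,A)$ and $C$ be as in Theorem 2. For each state $x$, choose a walk of length at most $R$ from some $y\in C$ to $x$, taking the empty walk if $x\in C$. If its label is $u$, set $\tilde f(x)=A_uf(y)$. Let $t$ be the number of errors of $(\tilde f,A)$.

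By (2), some state $x_0$ has $\nu(x_0)\le Dt$. Put $v=\tilde f(x_0)$ and

$$X=\{hx_0:\tilde f(hx_0)\ne A_{u_h}v\},\qquad |X|\le Dt.$$

Include each state of $C$ in a set $O$ independently with probability $3\ln N/m$, and let $O_1=O\cap X$. The probability that some state of $C$ has no ancestor in $O$ within distance $\Lambda$ is at most $N^{-2}\le1/4$. By Markov's inequality, each of the bounds

$$|O|\le\frac{9N\ln N}m,\qquad |O_1|\le\frac{9Dt\ln N}m$$

fails with probability at most $1/3$. So we can fix a set $O$ that meets all three requirements.

Take the parameter given by $A$, $v$, and $v_x=f(x)$ for $x\in O_1$. Then $v_x=f(x)$ at every root. Since the model is fitted, every sampled walk from a root to a state $y$ has value $f(y)$. The parameter is thus consistent on $\mathcal D$, and every error of $(\tilde f,A)$ is one of its conflicts. Hence

$$t\le\Gamma\Big(2sd^2+\frac{9N\ln N}m\Big)+\frac{9\,\Gamma dD\ln N}m\,t.$$

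The last term is at most $t/2$, which gives the stated bound. ∎

## D Proof of Theorem 3

By (1), each matrix $A_gA_{u_h}-A_{u_{gh}}$ annihilates $\tilde f(x)$ for all but $(2D+1)t$ states $x$. The common kernel of these matrices is already the intersection of at most $d$ of their kernels. It therefore contains $\tilde f(x)$ for at least $N/2$ states.

By (2), one of these states $x_0$ has $\nu(x_0)\le2Dt$. Set $f^*(hx_0)=A_{u_h}\tilde f(x_0)$. Then

$$A_gf^*(hx_0)=A_{u_{gh}}\tilde f(x_0)=f^*(ghx_0),$$

so $(f^*,A)$ is exact. It differs from $\tilde f$ on exactly $\nu(x_0)$ states. ∎

## E Proof of Theorem 4

### E.1 Lower bound for unconstrained matrices

Let $n_a\ge2$, and apply Theorems 1 and 2 with $\gamma=\varepsilon/2$. Here $\Gamma=N^{o(1)}$. With high probability, every fitted model of dimension $d\le N^{1/2-\varepsilon}$ has an extension $\tilde f$ from $C$ whose number of errors satisfies

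$$t\le N^{o(1)}\big(d^2+N^{1/2+\varepsilon/2}\big).\tag{3}$$

If $d\le N^{1/3-\varepsilon}$, then $d(2D+1)t=o(N)$, and $2Dt\le N^{2/3}$ for large $N$. Theorem 3 gives an exact model $(f^*,A)$ with $f^*=f$ on all but $N^{2/3}$ states of $C$. Since $|C|/N\to\beta$, the lower bound follows.

### E.2 Lower bound for invertible matrices

Keep this $f^*$ and put $X=\{w:f(w)\ne f^*(w)\}$. On a sampled edge,

$$f(gw)-f^*(gw)=A_g\big(f(w)-f^*(w)\big).$$

If the matrices are invertible, no sampled edge leaves $X$. All $n_a^j|X|$ sampled walks of length $j$ that start in $X$ therefore end in $X$. With $V(y)=Z_j(y)/n_a^j$, we get for every $L>0$

$$|X|\le\sum_{y\in X}V(y)\le L\big(|Y_j\setminus C|+N^{2/3}\big)+\sum_{y\in\mathcal W}V(y)\mathbf 1_{V(y)>L}.$$

The right-hand side does not depend on the model. By Appendix B.3, $\mathbb E|Y_j\setminus C|/N\to\beta_j-\beta$.

Since $\sum_yV(y)=N$, the last sum equals $N-\sum_yV(y)\mathbf 1_{V(y)\le L}$. Put $V_*=\zeta_j/n_a^j$. By Proposition 3, the expectation of the last sum, divided by $N$, tends to

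$$1-\mathbb E[V_*\mathbf 1_{V_*\le L}]=\mathbb E[V_*\mathbf 1_{V_*>L}]\le2/L.$$

So the expectation of the right-hand side is at most $\big(L(\beta_j-\beta)+2/L+o(1)\big)N$. Let $j\to\infty$ and then $L\to\infty$. Markov's inequality shows that the largest possible value of $|X|/N$ tends to $0$ in probability.

### E.3 The constant $\beta$ is optimal

Encoding each factor by a one-hot vector gives an injective exact model $(f_0,A^0)$ of dimension $\Delta=N^{o(1)}$, with permutation matrices. If $(\phi,B)$ is any fitted model, then $(f_0\oplus\phi,A^0\oplus B)$ is fitted and injective, with agreement at most $\operatorname{agr}(\phi,B)$. It therefore suffices to construct $(\phi,B)$ in dimension $N^{o(1)}$.

Let $n_a\ge2$ and fix $j\ge1$. Index the coordinates by the words of length less than $j$, of which there are at most $s^j=N^{o(1)}$. Set $\phi(w)_u=1$ if $u$ labels a sampled walk from $w$ that ends outside $Y_j$, and $\phi(w)_u=0$ otherwise. Define

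$$(B_gz)_u=\begin{cases}z_{ug}&\text{if }|u|<j-1,\\0&\text{if }|u|=j-1.\end{cases}$$

Let $(w,g)$ be sampled. If $|u|<j-1$, then $\phi(gw)_u=\phi(w)_{ug}$. If $|u|=j-1$, then $\phi(gw)_u=0$, because no sampled walk of length $j$ ends outside $Y_j$. So $(\phi,B)$ is fitted.

Every product of $j$ of the matrices $B_g$ vanishes, so the only exact encoder is $0$. But for $w\notin Y_j$, the coordinate of $\phi(w)$ at the empty word is $1$. The agreement is thus at most $|Y_j|/N$, which tends to $\beta_j$. Letting $j\to\infty$ gives the upper bound.

### E.4 One action per state

Let $n_a=1$. Each weakly connected component of $\mathcal D$ consists of one directed cycle and trees directed towards it. Call a component *large* if it has more than $N/s$ states. There are fewer than $s$ large components. Hence some nonzero vector $(a_g)\in\mathbb R^s$ sums to zero along the cycle of each of them.

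We can then solve $\phi_1(gw)=\exp(a_g)\phi_1(w)$ on the sampled edges, with $\phi_1>0$ on the large components and $\phi_1=0$ elsewhere. Let $\phi_2$ take a different constant value on each component. With $B_g=\operatorname{diag}(\exp(a_g),1)$, the model $((\phi_1,\phi_2),B)$ is fitted and its matrices are invertible.

Consider an exact encoder for $B$. Its first coordinate vanishes, because an action with $a_g\ne0$ has finite order. Its second coordinate is constant. It can therefore agree with $(\phi_1,\phi_2)$ only inside a single component that is not large. Taking the direct sum with $(f_0,A^0)$ gives $\alpha_d\le\alpha_d^{GL}\le1/s\to0=\beta(1)$. ∎

## F Proof of Theorem 5

With high probability, (3) holds and $|C|>3N/4$, since $\beta>0.79$. For $d\le N^{1/2-\varepsilon}$, the extension $\tilde f$ has $t\le N^{1-2\varepsilon+o(1)}$ errors. Let $W_0=\{x:\nu(x)\le N/4\}$. By (2), at most $4Dt$ states lie outside $W_0$.

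We first show that $\tilde f$ is injective on $W_0$. Suppose that $x,x'\in W_0$ and $\tilde f(x)=\tilde f(x')$. Then $\tilde f(hx)=\tilde f(hx')$ for at least $N/2$ elements $h$. Also, both $hx$ and $hx'$ lie in $C$ for more than $N/2$ elements $h$. Some $h$ has both properties, so $f(hx)=f(hx')$ and $x=x'$.

Now let $u,u'$ have length at most $N^\varepsilon$. By (1), all but $2N^\varepsilon t+8Dt=o(N)$ states $w\in C$ satisfy

$$(A_u-A_{u'})f(w)=\tilde f(uw)-\tilde f(u'w),\qquad uw,\ u'w\in W_0.$$

These states form a strict majority of $\mathcal W$. At each of them, the difference vanishes exactly when $u=u'$ in $G$. ∎

**Failure of the mean.** By Proposition 3, with high probability some state $w_0$ has no incoming sampled edge. Define $\phi:\mathcal W\to\mathbb R^2$ by $\phi(w_0)=\lambda e_1$, with $\lambda>0$, and $\phi=0$ elsewhere. Let $B_g=0$ if $(w_0,g)$ is sampled, and $B_g=e_2e_1^\top$ otherwise.

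This model is fitted, and every product of two matrices $B_g$ vanishes. Each relation used by $d_G(g,g')$ compares $g$ or $g'$ with a word of length at least two. So the injective fitted model $(f_0\oplus\phi,A^0\oplus B)$ has

$$d_G(g,g')\ge\lambda/N$$

for all actions $g,g'$ not sampled at $w_0$. For large $\lambda$, the original algorithm separates any two such actions, even when they belong to the same factor. ∎
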